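\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\XD}{\mathcal X_D}
\newcommand{\CID}{C_{\mathrm{ID}}^d(D)}
\newcommand{\CSID}{C_{\mathrm{SID}}^d}
\newcommand{\Hp}{H_{\mathrm{priv}}(D)}
\newcommand{\Hh}{H_{\mathrm{hid}}(D)}
\newcommand{\Ha}{H_{\mathrm{all}}(D)}
\newcommand{\TV}[1]{\left\|#1\right\|_{\mathrm{TV}}}

\begin{document}

\title{Secure Deterministic Identification with Feedback and Symbol-Wise Sensing Constraints:\\ The Capacity of Every Finite Wiretap Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noiseless feedback lets a deterministic encoder support doubly exponentially many identities. Gholamian, Zhao, Deppe, Boche, and Schaefer recently showed that secrecy does not lower this identification capacity if some admissible input leaves the wiretapper uncertain about the legitimate output. They left the remaining channels open.

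We determine the capacity for every finite memoryless state-dependent wiretap channel in their model, which has private feedback, pairwise total-variation secrecy, and a symbol-wise sensing constraint. Call two admissible inputs equivalent if they induce the same distribution at the wiretapper. If the legitimate output is a function of the wiretapper's output on each equivalence class, then not even two identities can be identified with small errors and small leakage. Otherwise the secure and non-secure capacities coincide. In that case, if the capacity is positive, every non-secure code can be replaced by a secure code of the same size, with an arbitrarily small increase in the errors and a number of extra channel uses that is independent of the blocklength.

The construction uses no secret key. It places each tag bit in a one-bit register driven by the feedback. The receiver can undo the updates, whereas from the wiretapper's point of view the register forgets its initial value exponentially fast.

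We also show that at every fixed leakage the capacity is either zero or the non-secure capacity. For zero leakage we give a linear-algebraic criterion. It is always necessary, and it is sufficient for a class of channels that includes all physically degraded ones and all with conditionally independent outputs.
\end{abstract}

\section{Introduction}

In identification (ID), as formulated by Ahlswede and Dueck~\cite{AD89}, the receiver picks an identity and tests whether it is the one that was sent. With a randomized encoder, a discrete memoryless channel of positive capacity supports a number $N$ of identities that is doubly exponential in the blocklength $n$. Rates are therefore measured by $\frac1n\log\log N$.

Noiseless feedback gives the same growth to a deterministic encoder, because both terminals see the channel noise. If the transmission capacity is positive, the deterministic ID feedback capacity is $\max_xH(Y|X=x)$~\cite{AD89f}. The optimal scheme first collects common randomness and then sends a short tag that depends on this randomness and on the identity. Mross, Deppe, and Jorswieck~\cite{MDJ26} recently studied the second-order rate of this problem. In integrated sensing and communication the same feedback also serves to estimate a channel state. Labidi, Zhao, Deppe, and Boche~\cite{LZDB} characterized ID in that setting.

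Ahlswede and Zhang~\cite{AZ95} introduced ID over the wiretap channel and observed that only the tag needs protection. Ahlswede and Cai~\cite{AC06} treated secure feedback, from which a secret key can be extracted. A version with sensing is reported in~\cite[Sec.~2.12]{Report26}. These works allow local randomness at the encoder. A simple sensor may have none, and then the usual wiretap codes are unavailable.

The closest work is that of Gholamian, Zhao, Deppe, Boche, and Schaefer~\cite{GZDBS26}, whose model we adopt. They proved that a deterministic encoder securely attains the non-secure capacity if $H(Y|Z,X=x)>0$ for some admissible input $x$, where $Z$ is the wiretapper's output. Their proof extracts a key by privacy amplification and encrypts the tag with it. They also covered channels on which the distribution of $Z$ does not depend on the input. For the other channels with $H(Y|Z,X=x)=0$ for all admissible $x$, they left the capacity open. On these channels a wiretapper who knows the identity can reconstruct every input and every feedback symbol, so key generation with fixed inputs yields nothing.

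We settle this case and strengthen the known one. All results concern finite alphabets and the symbol-wise sensing constraint of~\cite{GZDBS26}.
\begin{itemize}
\item Theorem~\ref{thm:main} gives the secure capacity of every channel through a single-letter condition. Both outcomes occur among the channels left open. There are channels of zero classical secrecy capacity on which secrecy is free, and channels of positive classical secrecy capacity on which secure ID is impossible.
\item When the secure capacity is positive, the same theorem bounds the cost of secrecy by a constant number of channel uses, for any fixed positive leakage and slack in the errors. The second-order result of~\cite{MDJ26} therefore carries over.
\item Theorem~\ref{thm:leak} shows that the capacity is a step function of the permitted leakage. Theorem~\ref{thm:perfect} characterizes zero leakage, apart from an explicitly described family of channels.
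\end{itemize}
The architecture of common randomness followed by a protected tag is taken from~\cite{AD89f,AZ95,GZDBS26}. The new ingredients are a keyless way to protect the tag, a matching converse, and a counting argument whose loss does not grow with the blocklength.

Section~\ref{sec:model} describes the model, states the results, and proves the converse of Theorem~\ref{thm:main}. Section~\ref{sec:direct} proves its direct part. Section~\ref{sec:alt} treats fixed and zero leakage, and Section~\ref{sec:concl} lists what remains open.

\section{System Models and Main Results}\label{sec:model}

The alphabets $\mathcal X,\mathcal S,\mathcal Y,\mathcal Z$ are finite, and $\log$ has base two. At each channel use a state is drawn from $P_S$, independently of the identity and of the past. The outputs are then drawn from $P_{YZ|X,S}$. No terminal is told the state. For an input $x$ we write
\[
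P_x(y,z)=\sum_sP_S(s)P_{YZ|X,S}(y,z|x,s),
\]
and we denote the marginals of $P_x$ on $\mathcal Y$ and $\mathcal Z$ by $W_x$ and $V_x$. The receiver observes $Y$, which is fed back to the sender with unit delay. The wiretapper knows the code and observes only $Z$. Total variation is half the $\ell_1$ distance.

The sender estimates each state from the corresponding input and feedback symbol. For a distortion function $d:\mathcal S\times\mathcal S\to[0,\infty)$, the least expected distortion at input $x$ is
\[
d_S^*(x)=\sum_y\min_{\hat s}\sum_sP_S(s)P_{Y|X,S}(y|x,s)\,d(s,\hat s).
\]
As in~\cite{GZDBS26}, all inputs must lie in the admissible set $\XD=\{x:d_S^*(x)\le D\}$, which we assume to be nonempty. The expected distortion is then at most $D$ at every time.

A \emph{strategy} of length $n$ is a sequence $f=(f^1,\dots,f^n)$ of maps $f^t:\mathcal Y^{t-1}\to\XD$. It induces the distribution
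\[
P_f(y^n,z^n)=\prod_{t=1}^nP_{f^t(y^{t-1})}(y_t,z_t),
\]
whose marginals we denote by $W_f$ and $V_f$.

\begin{definition}
An $(n,N,\lambda_1,\lambda_2,\mu)$ code consists of strategies $f_1,\dots,f_N$ of length $n$ and sets $\mathcal D_1,\dots,\mathcal D_N\subseteq\mathcal Y^n$ such that, for all $i$ and all $j\ne i$,
\[
W_{f_i}(\mathcal D_i^c)\le\lambda_1,\qquad W_{f_i}(\mathcal D_j)\le\lambda_2,\qquad \TV{V_{f_i}-V_{f_j}}\le\mu .
\]
We call $\mu$ the leakage. The value $\mu=1$ imposes no secrecy.
\end{definition}

Appending a fixed admissible symbol lengthens a code without changing its other parameters.

\begin{definition}
A rate $R>0$ is achievable if, for every $\lambda\in(0,1)$ and all large $n$, there is an $(n,N,\lambda,\lambda,\lambda)$ code with $\log\log N\ge nR$. The capacity $\CSID(D)$ is the supremum of zero and all achievable rates. For $\mu\in[0,1]$, the capacity $\CSID(D,\mu)$ at fixed leakage is defined in the same way with $(n,N,\lambda,\lambda,\mu)$ codes. The non-secure capacity is $\CID=\CSID(D,1)$.
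\end{definition}

Thus $\CSID(D)$ is the quantity studied in~\cite{GZDBS26}. Let $C^d(D)$ be the transmission capacity of $W$ on $\XD$. It is positive exactly when the distributions $W_x$, $x\in\XD$, are not all equal. By~\cite{AD89f,LZDB},
\begin{equation}\label{eq:CID}
\CID=\begin{cases}\max_{x\in\XD}H(W_x),&C^d(D)>0,\\ 0,&C^d(D)=0.\end{cases}
\end{equation}

For $x,x'\in\XD$ write $x\sim x'$ if $V_x=V_{x'}$. We use three entropies:
\[
\Hp=\max_{x\in\XD}H(Y|Z,X=x),\qquad
\Hh=\max_{\mathcal A\in\XD/\sim}\ \max_{P_X(\mathcal A)=1}H(Y|Z),\qquad
\Ha=\max_{P_X(\XD)=1}H(Y|Z).
\]
They satisfy $\Hp\le\Hh\le\Ha$. The first is the private feedback entropy of~\cite{GZDBS26}. We call the second the \emph{hidden feedback entropy}. It is positive if and only if
\begin{equation}\label{eq:coll}
P_{x_0}(y_0,z)\,P_{x_1}(y_1,z)>0\quad\text{for some $z$ and some }y_0\ne y_1
\end{equation}
holds for a pair $x_0\sim x_1$, possibly with $x_0=x_1$. Likewise, $\Ha>0$ if and only if \eqref{eq:coll} holds for some $x_0,x_1\in\XD$. Finally, put
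\[
\gamma=\min\{\TV{V_x-V_{x'}}:x,x'\in\XD,\ x\not\sim x'\}>0,
\]
with $\gamma=1$ if there is only one class.

\begin{theorem}\label{thm:main}
For every finite state-dependent wiretap channel and every $D$ with $\XD\neq\emptyset$,
\begin{equation}\label{eq:main}
\CSID(D)=\begin{cases}\max_{x\in\XD}H(W_x),&C^d(D)>0\text{ and }\Hh>0,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
Moreover, the following statements hold at every blocklength $n$ and for every $N\ge2$.
\begin{enumerate}
\item[(a)] Suppose $\Hh>0$ and $\CID>0$. There is a constant $c$, depending only on the channel and $D$, with the following property. If an $(n,N,\lambda_1,\lambda_2,1)$ code exists and $\epsilon,\mu\in(0,\frac12]$, then an $(m,N,\lambda_1+\epsilon,\lambda_2+\epsilon,\mu)$ code exists with
\begin{equation}\label{eq:over}
m\le n+c\,\log\frac1\epsilon\cdot\log\frac{\log(1/\epsilon)}{\mu}.
\end{equation}
\item[(b)] Suppose $\Hh=0$. Then every $(n,N,\lambda_1,\lambda_2,\mu)$ code satisfies
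\begin{equation}\label{eq:conv}
\mu\ge\gamma\,(1-\lambda_1-\lambda_2).
\end{equation}
\end{enumerate}
\end{theorem}

Since $\Hp\le\Hh$, this contains Theorem~1 of~\cite{GZDBS26}. It also contains the corollary given there: if all $V_x$ are equal and $C^d(D)>0$, then $Y$ cannot be a function of $Z$, so $\Hh>0$.

Part (a) also transfers finer asymptotics. Let $N^*(n,\lambda_1,\lambda_2,\mu)$ be the largest size of a code, and let $\Phi$ be the standard normal distribution function.

\begin{corollary}\label{cor:second}
Suppose $\Hh>0$ and $\CID>0$, and fix $\mu\in(0,1]$. For $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$,
\[
\liminf_{n\to\infty}\tfrac1n\log\log N^*(n,\lambda_1,\lambda_2,\mu)=\CID .
\]
If in addition $\operatorname{Var}_{Y\sim W_x}[\log W_x(Y)]$ has the same value $\sigma^2>0$ for all maximizers $x$ in \eqref{eq:CID}, then
\[
\lim_{\lambda_2\to0}\liminf_{n\to\infty}\frac{\log\log N^*(n,\lambda_1,\lambda_2,\mu)-n\,\CID}{\sqrt n}=\sigma\,\Phi^{-1}(\lambda_1).
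\]
\end{corollary}

\begin{proof}
For $\mu=1$ both statements are~\cite[Thm.~2]{MDJ26}, applied to $W$ on $\XD$. For $0<\epsilon<\min\{\lambda_1,\lambda_2\}$, Theorem~\ref{thm:main}(a) gives an integer $n_1$, independent of $n$, such that for all large $n$
\[
N^*(n-n_1,\lambda_1-\epsilon,\lambda_2-\epsilon,1)\le N^*(n,\lambda_1,\lambda_2,\mu)\le N^*(n,\lambda_1,\lambda_2,1).
\]
This proves the first statement. Since $N^*$ is nondecreasing in $\lambda_2$, the second-order rate of the left side is at least $\sigma\Phi^{-1}(\lambda_1-\epsilon)$. Let $\epsilon\to0$ and then $\lambda_2\to0$.
\end{proof}

The next two examples lie in the regime left open in~\cite{GZDBS26}. In all examples $D$ is large enough that every input is admissible.

\begin{remark}\label{rem:ex1}
Let the state be a pair $(S^{(0)},S^{(1)})$ of independent uniform bits, and let $\mathcal X=\{0,1,2\}$. For $x\in\{0,1\}$ put
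\[
Y=S^{(x)},\qquad Z=(S^{(0)},S^{(1)}),
\]
and for $x=2$ put $Y=0$ and $Z=*$. Then $\Hp=0$. The classical secrecy capacity is zero, because $W$ is a degraded version of $V$. Indeed, whenever two inputs have different distributions at the receiver, the wiretapper tells them apart without error. Nevertheless $0\sim1$ and $\Hh=\frac12$, so $\CSID(D)=\CID=1$.

Now let input $1$ produce $Y=S^{(0)}$ instead. This changes neither $W$, nor $V$, nor $\Hp$. But $\Hh$ becomes zero, and so does the secure capacity. Hence no criterion in terms of $W$, $V$, and $\Hp$ alone can describe the capacity.
\end{remark}

\begin{remark}\label{rem:ex2}
Let $X$ be binary, let $S^{(0)}$ be a uniform bit, and let $S^{(1)}$ be an independent Bernoulli($p$) bit with $0<p<\frac12$. Put
\[
Y=(X,S^{(0)}),\qquad Z=(X\oplus S^{(1)},S^{(0)}).
\]
Here $\CID=1$, and the classical secrecy capacity is the binary entropy $h_2(p)>0$. The two inputs are inequivalent and $\Hh=0$, so $\CSID(D)=0$. On this channel feedback cannot replace local randomness.
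\end{remark}

We now turn to leakage that does not vanish.

\begin{theorem}\label{thm:leak}
Suppose $\CID>0$. For every $\mu\in[0,1]$, the capacity $\CSID(D,\mu)$ is either $0$ or $\CID$. The threshold $\mu^*=\inf\{\mu\in[0,1]:\CSID(D,\mu)>0\}$ satisfies
\[
\begin{cases}
\mu^*=0,&\Hh>0,\\
\gamma\le\mu^*<1,&\Hh=0<\Ha,\\
\mu^*=1,&\Ha=0.
\end{cases}
\]
\end{theorem}

The equality $\mu^*=0$ does not decide what happens at $\mu=0$. For that we need the following condition.
\begin{enumerate}
\item[(L)] There are inputs $x\sim x'$, possibly equal, and functions $\alpha,\alpha':\mathcal Y\to\mathbb R$ such that
\begin{equation}\label{eq:L}
\sum_y\alpha(y)P_x(y,z)=\sum_y\alpha'(y)P_{x'}(y,z)\quad\text{for all }z,
\end{equation}
while $\alpha(y)W_x(y)\ne\alpha'(y)W_{x'}(y)$ for some $y$.
\end{enumerate}
We call $x,x'\in\XD$ \emph{twins} if $W_x=W_{x'}$ and $V_x=V_{x'}$ but $P_x\ne P_{x'}$. There are no twins if $Y$ and $Z$ are conditionally independent given $X$, if the state-averaged channel is physically degraded in either direction, or if the $V_x$ are pairwise distinct.

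\begin{theorem}\label{thm:perfect}
If (L) fails, then no $(n,N,\lambda_1,\lambda_2,0)$ code with $N\ge2$ and $\lambda_1+\lambda_2<1$ exists. If (L) holds, and either $\Hp=0$ or there are no twins, then $\CSID(D,0)=\CID$.
\end{theorem}

For example, if $\CID>0$ and the $V_x$ are pairwise distinct, zero leakage is possible exactly when the nonzero rows $P_x(y,\cdot)$ are linearly dependent for some $x\in\XD$. This fails when the main channel is binary symmetric and $Z$ is obtained from $Y$ through a second binary symmetric channel, both crossover probabilities being in $(0,\frac12)$. That channel has full capacity at every $\mu>0$ and zero capacity at $\mu=0$.

We end the section with the converse.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since $\Hh=0$, there are maps $\phi_x:\mathcal Z\to\mathcal Y$, depending only on the class of $x$, with
\[
P_x(y,z)=V_x(z)\,\mathbf 1\{y=\phi_x(z)\}.
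\]
In particular, $x\sim x'$ implies $P_x=P_{x'}$.

Let $f$ and $g$ be the strategies of two distinct identities. For $y^n\in\mathcal Y^n$, let $\tau(y^n)$ be the first $t$ with $f^t(y^{t-1})\not\sim g^t(y^{t-1})$, and let $\tau=\infty$ if there is none. The event $\{\tau=t\}$ depends only on $y^{t-1}$. Let $\mathcal F_t\subseteq\mathcal Y^{t-1}$ be the corresponding set of prefixes. Each prefix in $\mathcal F_t$, and each $y^n$ with $\tau=\infty$, has the same probability under $f$ and $g$. Hence $\theta=\Pr\{\tau\le n\}$ is the same under both strategies, and
\begin{equation}\label{eq:theta}
1-\lambda_1-\lambda_2\le\TV{W_f-W_g}\le\theta .
\end{equation}

The wiretapper computes $\hat Y_t=\phi_{f^t(\hat Y^{t-1})}(Z_t)$ for $t=1,\dots,n$. By induction on $t$, under either strategy, almost surely $\hat Y_t=Y_t$ for all $t<\tau(Y^n)$. Hence $\tau(\hat Y^n)=\tau(Y^n)$. If $\tau\le n$, the wiretapper also knows the two candidate inputs $x=f^\tau(Y^{\tau-1})$ and $x'=g^\tau(Y^{\tau-1})$. Let $\mathcal E\subseteq\mathcal Z^n$ be the event that $\tau\le n$ and $V_x(Z_\tau)>V_{x'}(Z_\tau)$. Given a prefix in $\mathcal F_t$, the output $Z_t$ has distribution $V_x$ under $f$ and $V_{x'}$ under $g$. Therefore
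\[
\mu\ge V_f(\mathcal E)-V_g(\mathcal E)
=\sum_{t=1}^n\sum_{y^{t-1}\in\mathcal F_t}W_f(y^{t-1})\TV{V_{f^t(y^{t-1})}-V_{g^t(y^{t-1})}}\ge\gamma\theta .
\]
Together with \eqref{eq:theta}, this gives \eqref{eq:conv}.
\end{proof}

If $\Hh=0$, there is thus no $(n,2,\lambda,\lambda,\lambda)$ code with $\lambda<\gamma/(1+2\gamma)$. Since always $\CSID(D)\le\CID$, the upper bound in \eqref{eq:main} follows from \eqref{eq:CID}.

\section{Direct Part (Achievability) of Theorem~\ref{thm:main}}\label{sec:direct}

Throughout this section $\CID>0$. Call $x\in\XD$ \emph{noisy} if $W_x$ is not a point mass. By \eqref{eq:CID}, a noisy symbol $x^\star$ exists and $|\XD|\ge2$. Put
\[
w=\max_{x\text{ noisy}}\max_yW_x(y)<1,\qquad A=\frac{\log|\XD|}{1-w}>1 .
\]

A $(q,L,\eta,\mu)$ \emph{tag code} consists of strategies $g_1,\dots,g_L$ of length $q$ and a decoder $\mathcal Y^q\to\{1,\dots,L\}$. The maximal error probability must be at most $\eta$, and $\TV{V_{g_s}-V_{g_{s'}}}\le\mu$ must hold for all $s,s'$. We separate the construction of tag codes from their use, so that the following reduction can be applied again in Section~\ref{sec:alt}.

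\begin{proposition}\label{prop:red}
Let $N\ge2$, $\epsilon\in(0,\frac12]$, and $\mu\in[0,1]$, and let $r$ be the least integer with $w^r\le\epsilon^2/(16A)$. Suppose that an $(n,N,\lambda_1,\lambda_2,1)$ code exists, and that a $(q,L,\epsilon/2,\mu)$ tag code with $L\ge4/\epsilon$ exists. Then an $(n+r+q,N,\lambda_1+\epsilon,\lambda_2+\epsilon,\mu)$ code exists.
\end{proposition}

Phases I and II and the three analyses below prove the proposition. Phase III supplies the tag code.

\subsection*{Phase I: Common Randomness from a Given Code}

We first show that any large ID code yields a strategy whose output is spread out. The converses in~\cite{AD89f} and~\cite[Lemma~1]{MDJ26} count sets of likely output sequences and lose a factor of order $n$ in $\log N$. Counting decision trees instead avoids this factor.

\begin{lemma}\label{lem:tree}
If an $(n,N,\lambda_1,\lambda_2,1)$ code with $N\ge2$ exists, then there is a strategy $f$ of length $n$ for which the set $\mathcal H=\{y^n:W_f(y^n)>A/\log N\}$ satisfies $W_f(\mathcal H)\le\lambda_1+\lambda_2$.
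\end{lemma}

\begin{proof}
We first modify each strategy $f_i$ so that it sends only noisy symbols. Define recursively a simulated output word $\psi_i(y^t)\in\mathcal Y^t$ and, for $t<n$, a label
\[
\xi_i(y^t)=f_i^{t+1}(\psi_i(y^t)).
\]
The empty word is mapped by $\psi_i$ to itself. If $\xi_i(y^t)$ is noisy, the modified strategy $\tilde f_i$ sends it, and $\psi_i(y^{t+1})$ is $\psi_i(y^t)$ followed by $y_{t+1}$. Otherwise $\tilde f_i$ sends $x^\star$, and $\psi_i(y^{t+1})$ is $\psi_i(y^t)$ followed by the only possible output of $\xi_i(y^t)$. Let $\pi_i(y^t)$ be the probability of $y^t$ under $\tilde f_i$. The construction has three properties:
\begin{enumerate}
\item $\pi_i(y^{t+1})\le w\,\pi_i(y^t)$;
\item under $\tilde f_i$, the word $\psi_i(Y^n)$ has distribution $W_{f_i}$;
\item $\pi_i(y^t)$ and $\psi_i(y^t)$ are determined by $y^t$ and the labels of its proper prefixes, by a rule that does not depend on $i$.
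\end{enumerate}

Put $p=A/\log N$. Call a word $y^t$ with $0\le t<n$ \emph{heavy} for $i$ if $\pi_i(y^t)>p$. Prefixes of heavy words are heavy. By property 1, the number of heavy words is
\[
\mathbb E_{\tilde f_i}\left[\sum_{t=0}^{n-1}\frac{\mathbf 1\{\pi_i(Y^t)>p\}}{\pi_i(Y^t)}\right]<\frac1p\,(1+w+w^2+\cdots)=\frac{\log N}{\log|\XD|}.
\]
Let $J$ be the largest integer smaller than the right side. List the labels of the heavy words, ordering the words by length and then lexicographically. Pad the list to length $J$ with a fixed symbol. There are $|\XD|^J<N$ possible lists, so two identities $i\ne j$ have the same list.

By property 3, the heavy words of length less than $t$ and their labels determine the heavy words of length $t$. They therefore determine which entries of the list are the labels of those words. By induction on $t$, the identities $i$ and $j$ have the same heavy words, with the same labels.

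Take $f=\tilde f_i$. All proper prefixes of a word in $\mathcal H$ are heavy, so $\pi_i=\pi_j$ and $\psi_i=\psi_j$ on $\mathcal H$. Split $\mathcal H$ according to whether $\psi_i(y^n)\in\mathcal D_i$. Property 2 gives
\[
\pi_i(\mathcal H)\le\pi_i\bigl(\psi_i^{-1}(\mathcal D_i^c)\bigr)+\pi_j\bigl(\psi_j^{-1}(\mathcal D_i)\bigr)
=W_{f_i}(\mathcal D_i^c)+W_{f_j}(\mathcal D_i)\le\lambda_1+\lambda_2 .\qedhere
\]
\end{proof}

For every identity, the sender runs this one strategy $f$ and then sends $x^\star$ for $r$ further uses. Both legitimate terminals learn $U=Y^{n+r}$. On the set $\mathcal U_0=(\mathcal Y^n\setminus\mathcal H)\times\mathcal Y^r$ we have
\begin{equation}\label{eq:atoms}
P_U(u)\le\frac{Aw^r}{\log N}\le\frac{\epsilon^2}{16\log N}.
\end{equation}
The remaining set $\mathcal H\times\mathcal Y^r$ has probability at most $\lambda_1+\lambda_2$, and each of its points has probability at most $w^r\le\epsilon/2$. Move its points one at a time into a set $\mathcal U_1$ until $P_U(\mathcal U_1)\ge\lambda_1$ or no points are left. Let $\mathcal U_2$ be the rest. Then
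\begin{equation}\label{eq:split}
P_U(\mathcal U_1)\le\lambda_1+\epsilon/2,\qquad P_U(\mathcal U_2)\le\lambda_2 .
\end{equation}

\subsection*{Phase II: Tags from Common Randomness}

We use the random coloring of~\cite{AD89f}, restricted to outputs of small probability as in~\cite{MDJ26}. Choose the values $T_i(u)\in\{1,\dots,L\}$ independently and uniformly for all $i$ and $u$. For $i\ne j$ put
\[
K_{ij}=\sum_{u\in\mathcal U_0}P_U(u)\,\mathbf 1\{T_i(u)=T_j(u)\}.
\]
This is a sum of independent terms with ranges $[0,P_U(u)]$, and its mean is at most $1/L\le\epsilon/4$. By \eqref{eq:atoms}, $\sum_{u\in\mathcal U_0}P_U(u)^2\le\epsilon^2/(16\log N)$. Hoeffding's inequality~\cite{Hoeffding} gives
\[
\Pr\{K_{ij}>\epsilon/2\}\le e^{-2\log N}\le N^{-2}.
\]
By the union bound we can fix the maps $T_i$ so that
\begin{equation}\label{eq:K}
K_{ij}\le\epsilon/2\quad\text{for all }i\ne j .
\end{equation}

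For identity $i$, the sender transmits $T_i(U)$ with the tag code. A receiver testing identity $j$ rejects if $U\in\mathcal U_1$ and accepts if $U\in\mathcal U_2$. If $U\in\mathcal U_0$, it accepts exactly when the decoded tag equals $T_j(U)$.

\subsection*{Phase III: Tag Protection without a Key}

Fix $x_0,x_1\in\XD$ and a map $a:\mathcal Y\to\{0,1\}$. To hide a bit $b$, the sender loads it into a register and performs $k$ steps of
\begin{equation}\label{eq:reg}
B_0=b,\qquad X_t=x_{B_{t-1}},\qquad B_t=B_{t-1}\oplus a(Y_t).
\end{equation}
If the final value $B_k$ is then announced, the receiver recovers
\begin{equation}\label{eq:undo}
b=B_k\oplus a(Y_1)\oplus\dots\oplus a(Y_k).
\end{equation}

The announcement is nearly useless to the wiretapper, for the following reason. Suppose $x_0\sim x_1$, and run two registers, started at $0$ and $1$, against the same wiretapper outputs. At the first step in which their outputs have different values of $a$, the registers become equal, and from then on they can be kept equal. In Remark~\ref{rem:ex1}, with $a(y)=y$, this happens as soon as $S^{(0)}\ne S^{(1)}$. The wiretapper then learns the final value from $Z^k$ alone, but that value no longer depends on $b$.

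The next lemma is a version of Doeblin's coupling argument for Markov chains (see~\cite{Lindvall}). It also allows $x_0\not\sim x_1$. Define the one-step distributions and the two constants
\[
Q_b(b',z)=\sum_{y:\,b\oplus a(y)=b'}P_{x_b}(y,z),\qquad
\kappa=\sum_{b',z}\min\{Q_0(b',z),Q_1(b',z)\},\qquad
\delta=\TV{V_{x_0}-V_{x_1}} .
\]
By data processing, $\delta\le\TV{Q_0-Q_1}=1-\kappa$. If \eqref{eq:coll} holds and $a(y)=\mathbf 1\{y=y_1\}$, then
\begin{equation}\label{eq:kappa}
\kappa\ge\min\{Q_0(0,z),Q_1(0,z)\}\ge\min\{P_{x_0}(y_0,z),P_{x_1}(y_1,z)\}>0 .
\end{equation}

\begin{lemma}\label{lem:forget}
Let $M_b^k$ be the distribution of $(Z^k,B_k)$ when $B_0=b$, and put $\Delta_k=\TV{M_0^k-M_1^k}$. If $\kappa>0$, then
\begin{equation}\label{eq:Delta}
\Delta_k\le\frac{\delta}{\kappa+\delta}+\frac{\kappa}{\kappa+\delta}\,(1-\kappa-\delta)^k .
\end{equation}
In particular, $\Delta_k\le(1-\kappa)^k$ if $x_0\sim x_1$.
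\end{lemma}

\begin{proof}
Put $e_{b'}(z)=Q_0(b',z)-Q_1(b',z)$. Conditioning on the first step gives, for each value $z$ of $Z_1$,
\[
M_0^k(z,\cdot)-M_1^k(z,\cdot)=e_0(z)M_0^{k-1}+e_1(z)M_1^{k-1}.
\]
For real numbers $e_0,e_1$ we claim that
\[
\bigl\|e_0M_0^{k-1}+e_1M_1^{k-1}\bigr\|_1\le|e_0+e_1|+\bigl(|e_0|+|e_1|-|e_0+e_1|\bigr)\Delta_{k-1}.
\]
If $e_0e_1\ge0$, both sides equal $|e_0+e_1|$. Otherwise assume by symmetry that $|e_0|\ge|e_1|$. The measure on the left is $(e_0+e_1)M_0^{k-1}+e_1(M_1^{k-1}-M_0^{k-1})$, and the bracket on the right is $2|e_1|$. The triangle inequality proves the claim.

Now sum over $z$, using
\[
\tfrac12\sum_z|e_0(z)+e_1(z)|=\delta,\qquad \tfrac12\sum_z\bigl(|e_0(z)|+|e_1(z)|\bigr)=1-\kappa .
\]
This yields $\Delta_k\le\delta+(1-\kappa-\delta)\Delta_{k-1}$. Since $\Delta_0=1$, induction gives \eqref{eq:Delta}.
\end{proof}

The announcement uses an ordinary transmission code. Since $C^d(D)>0$, the error exponent is positive at rates below $C^d(D)$~\cite[Ch.~5]{Gallager}. Hence there is an integer $c_0$ such that, for every $\ell\ge1$, some code with $2^\ell$ codewords in $\XD^{c_0\ell}$ has maximal error probability at most $2^{-\ell}$.

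\begin{lemma}\label{lem:tag}
If $L$ distinct words in $\{0,1\}^\ell$ have pairwise Hamming distance at most $h$, then for every $k$ there is a tag code with parameters
\[
\bigl(\ell k+c_0\ell,\ L,\ 2^{-\ell},\ 1-(1-\Delta_k)^h\bigr).
\]
\end{lemma}

\begin{proof}
Use the words as tags. Run \eqref{eq:reg} for each of the $\ell$ bits, on disjoint blocks of $k$ channel uses. Then send the $\ell$ final register values with the transmission code. Whenever that code is decoded correctly, \eqref{eq:undo} recovers the tag.

The $\ell$ pairs $(Z^k,B_k)$ are independent. The wiretapper's whole observation is obtained from them through a channel that does not depend on the tag. For two tags, couple these pairs identically where the bits agree and maximally where they differ. All pairs then coincide with probability at least $(1-\Delta_k)^h$, and data processing gives the leakage bound.
\end{proof}

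\subsection*{Reliability Analysis}

We return to Proposition~\ref{prop:red}. Let identity $i$ be sent. For every value of $U$, the tag is decoded incorrectly with probability at most $\epsilon/2$.

The test for $i$ rejects only if $U\in\mathcal U_1$ or the tag is decoded incorrectly. By \eqref{eq:split}, this has probability at most $\lambda_1+\epsilon$.

The test for $j\ne i$ accepts only if $U\in\mathcal U_2$, or $U\in\mathcal U_0$ and $T_i(U)=T_j(U)$, or the tag is decoded incorrectly. By \eqref{eq:split} and \eqref{eq:K}, this has probability at most $\lambda_2+\epsilon$.

\subsection*{Security Analysis}

The distribution of $(U,Z^{n+r})$ does not depend on the identity. Given this pair, the wiretapper's last $q$ outputs have distribution $V_{g_{T_i(U)}}$ under identity $i$. Even if $U$ were revealed to the wiretapper, the distance between its observations under $i$ and $j$ would be
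\[
\sum_uP_U(u)\TV{V_{g_{T_i(u)}}-V_{g_{T_j(u)}}}\le\mu .
\]

\subsection*{Distortion Analysis}

Every input lies in $\XD$, whatever the feedback, so the sensing constraint holds at each time. All maps are fixed in advance, so the encoder is deterministic. This proves Proposition~\ref{prop:red}.

\subsection*{Rate Computation and Conclusion}

Suppose $\Hh>0$. Choose $x_0\sim x_1$ satisfying \eqref{eq:coll}, and choose $a$ as in \eqref{eq:kappa}. Then $\delta=0$ and $\kappa>0$. Put
\[
\ell=\lceil\log(4/\epsilon)\rceil,\qquad k=\lceil\kappa^{-1}\ln(\ell/\mu)\rceil .
\]
Apply Lemma~\ref{lem:tag} to all $L=2^\ell\ge4/\epsilon$ words, with $h=\ell$. The tag code has error probability at most $\epsilon/4$. By Lemma~\ref{lem:forget}, its leakage is at most $\ell\Delta_k\le\ell e^{-\kappa k}\le\mu$.

Proposition~\ref{prop:red} now gives a code of length $m=n+r+\ell k+c_0\ell$. For $\epsilon,\mu\le\frac12$, both $r$ and $\ell$ are at most a constant times $\log(1/\epsilon)$, and $k$ is at most a constant times $\log(\log(1/\epsilon)/\mu)$. The constants depend only on the channel and $D$. This proves \eqref{eq:over}, and hence part (a).

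Finally, let $0<R<R'<\CID$ and $\lambda\in(0,1)$. For all large $n$ there is an $(n,N,\lambda/2,\lambda/2,1)$ code with $\log\log N\ge nR'$. Part (a) with $\epsilon=\mu=\lambda/2$ gives an $(n+n_1,N,\lambda,\lambda,\lambda)$ code, where $n_1$ does not depend on $n$. Its rate exceeds $R$ for large $n$. Thus $\CSID(D)=\CID$. If $\CID=0$, this equality is trivial. The proof of Theorem~\ref{thm:main} is complete.

\section{Achievability and Converse at Fixed Leakage}\label{sec:alt}

Suppose $\CID>0$ and fix $\mu\in[0,1]$. Proposition~\ref{prop:red} and the last rate computation give the following criterion.
\begin{enumerate}
\item[(T)] If $(q,L,\epsilon/2,\mu)$ tag codes with $L\ge4/\epsilon$ exist for every $\epsilon\in(0,\frac12]$, with no restriction on $q$, then $\CSID(D,\mu)=\CID$.
\end{enumerate}

\subsection*{Positive Leakage}

\begin{proof}[Proof of Theorem~\ref{thm:leak}]
Suppose $\CSID(D,\mu)>0$. For every $\epsilon$ and $L$ there is then a $(q,L,\lambda,\lambda,\mu)$ code with $\lambda=\epsilon/(2L)$, for some $q$. Decode to the least $j$ with $Y^q\in\mathcal D_j$, and arbitrarily if there is none. The error probability is at most $L\lambda=\epsilon/2$, so (T) gives $\CSID(D,\mu)=\CID$. This proves the first assertion.

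If $\Hh>0$, then $\mu^*=0$ by Theorem~\ref{thm:main}. If $\Hh=0$, then $\mu^*\ge\gamma$ by \eqref{eq:conv}. If $\Ha=0$, then $Y$ is a fixed function of $Z$. Data processing then gives $\mu\ge1-\lambda_1-\lambda_2$ for every code with $N\ge2$, so $\mu^*=1$.

It remains to show that $\Ha>0$ implies $\mu^*<1$. Choose $x_0,x_1\in\XD$ satisfying \eqref{eq:coll}, so that $\kappa>0$ by \eqref{eq:kappa}. We use pulse-position modulation: the tags are the $L$ unit vectors of length $\ell=L\ge4/\epsilon$. Any two have distance $h=2$, however large $L$ is. Lemma~\ref{lem:tag} gives tag codes with error probability at most $2^{-L}\le\epsilon/4$ and leakage at most $1-(1-\Delta_k)^2$. Apply (T), and let $k\to\infty$ in \eqref{eq:Delta}. This gives
\[
\mu^*\le1-\Bigl(\frac{\kappa}{\kappa+\delta}\Bigr)^2<1 .\qedhere
\]
\end{proof}

\begin{remark}
The bound $\mu^*\ge\gamma$ can be tight. In Remark~\ref{rem:ex2}, $\gamma=1-2p$. Unit vectors sent directly over that channel are decoded without error, and their pairwise leakage is $(1-p)^2-p^2=1-2p$. By (T) and \eqref{eq:conv}, the capacity is $0$ for $\mu<1-2p$ and $1$ for $\mu\ge1-2p$.
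\end{remark}

\subsection*{Zero Leakage}

Linear dependence is a familiar criterion for perfect privacy when the mechanism may randomize~\cite{CMM15}. Here randomization is unavailable, and we replace it by a determinant form of von Neumann's procedure for unbiasing a coin~\cite{vN51}.

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
\emph{Converse.} Suppose (L) fails. We show by induction on $n$ that $V_f=V_g$ implies $W_f=W_g$. This forces $\lambda_1+\lambda_2\ge1$ for every code with $N\ge2$ and $\mu=0$.

The case $n=0$ is trivial. For $n\ge1$, let $x=f^1$ and $x'=g^1$, and let $f_y$ and $g_y$ be the continuations of $f$ and $g$ after the first output $y$. The equality $V_f=V_g$ reads
\[
\sum_yP_x(y,z)\,V_{f_y}(z_2^n)=\sum_yP_{x'}(y,z)\,V_{g_y}(z_2^n)\qquad\text{for all }z,z_2^n .
\]
Summing over $z_2^n$ gives $x\sim x'$. Thus \eqref{eq:L} holds with $\alpha=\alpha'=1$, and the failure of (L) gives $W_x=W_{x'}$. For each fixed $z_2^n$, \eqref{eq:L} also holds with $\alpha(y)=V_{f_y}(z_2^n)$ and $\alpha'(y)=V_{g_y}(z_2^n)$. Hence $V_{f_y}=V_{g_y}$ whenever $W_x(y)>0$. By induction $W_{f_y}=W_{g_y}$ for these $y$, and so $W_f=W_g$.

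\emph{Direct part.} We may assume $\CID>0$. It suffices to find two strategies of equal length with
\begin{equation}\label{eq:pair}
V_f=V_g,\qquad W_f\ne W_g .
\end{equation}
Indeed, each tag bit can then be sent by many independent runs of $f$ or of $g$. The error probability becomes arbitrarily small, the leakage is exactly zero, and (T) applies.

Take $x,x',\alpha,\alpha'$ from (L). If $W_x\ne W_{x'}$, then \eqref{eq:pair} holds for the one-letter strategies $x$ and $x'$. Assume therefore that $W_x=W_{x'}$. Then there is $y^*$ with $W_x(y^*)>0$ and $\alpha(y^*)\ne\alpha'(y^*)$. We construct $k\ge1$ and maps $F,G:\mathcal Y^k\to\{0,1\}$ with two properties:
\begin{enumerate}
\item[(i)] the distribution of $(Z^k,F(Y^k))$ under $k$ uses of $x$ equals that of $(Z^k,G(Y^k))$ under $k$ uses of $x'$;
\item[(ii)] $F(y^k)\ne G(y^k)$ for some $y^k$ with $W_x^{\otimes k}(y^k)>0$.
\end{enumerate}
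Given these, choose $v_0,v_1\in\XD$ with $W_{v_0}\ne W_{v_1}$. Let $f$ send $x$ for $k$ uses and then $v_{F(Y^k)}$. Let $g$ send $x'$ for $k$ uses and then $v_{G(Y^k)}$. Property (i) gives $V_f=V_g$. After the word in (ii), the last output has different distributions under $f$ and $g$, so $W_f\ne W_g$.

Suppose first that $\Hp=0$. Then $Y=\phi(Z)$ at input $x$ and $Y=\phi'(Z)$ at input $x'$, for some maps $\phi,\phi'$. Equation \eqref{eq:L} says that $\alpha(\phi(z))=\alpha'(\phi'(z))$ whenever $V_x(z)>0$. Take $k=1$ and
\[
F(y)=\mathbf 1\{\alpha(y)=\alpha(y^*)\},\qquad G(y)=\mathbf 1\{\alpha'(y)=\alpha(y^*)\}.
\]
Then (i) holds, and (ii) holds at $y^*$.

Suppose next that there are no twins, so that $P_x=P_{x'}$. Let $y_1,\dots,y_k$ be the support of $W_x$. By \eqref{eq:L}, the rows $P_x(y_s,\cdot)$, $s=1,\dots,k$, are linearly dependent, with coefficients $\alpha(y_s)-\alpha'(y_s)$. Let $F$ and $G$ be the indicators of the even and the odd rearrangements of $(y_1,\dots,y_k)$, respectively. For every $z^k$,
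\[
\Pr\{F=1,Z^k=z^k\}-\Pr\{G=1,Z^k=z^k\}=\det\bigl[P_x(y_s,z_t)\bigr]_{s,t=1}^k=0 .
\]
The distribution of $Z^k$ is the same in both cases, so (i) follows. Property (ii) holds at $(y_1,\dots,y_k)$.
\end{proof}

\begin{remark}
The extra hypothesis in the direct part cannot be dropped. Let $\mathcal Y=\mathcal Z=\{\pm1\}$ and $P_x(y,z)=(1+\rho_xyz)/4$ for $x\in\{0,1\}$, and let a third input produce $Y=Z=1$. Choose $\rho_0,\rho_1\in(0,1)$ algebraically independent over $\mathbb Q$. Then $\CID=1$, and (L) holds with $x=0$, $x'=1$, $\alpha(y)=\rho_1y$, and $\alpha'(y)=\rho_0y$.

For fixed strategies, each difference $V_f(z^n)-V_g(z^n)$ is a polynomial in $(\rho_0,\rho_1)$ with rational coefficients. If $V_f=V_g$, these polynomials vanish identically. In particular they vanish at $(1,1)$, where $Y=Z$. Since $W_f$ and $W_g$ do not depend on $(\rho_0,\rho_1)$, it follows that $W_f=W_g$. Hence $\CSID(D,0)=0$.
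\end{remark}

\section{Conclusion and Future Work}\label{sec:concl}

For finite wiretap channels with private noiseless feedback and a symbol-wise sensing constraint, the secure deterministic ID capacity equals the non-secure one if $\Hh>0$, and it is zero otherwise. Where it is positive, secrecy costs a number of channel uses that depends on the leakage and the slack in the errors, but not on the blocklength. A secret key is not needed. It is enough that two inputs which look alike to the wiretapper can give different legitimate outputs for the same wiretapper output.

Several questions remain. For $\Hh=0<\Ha$ we have only bounded the threshold $\mu^*$. Zero leakage is not characterized for channels that have twins and positive private feedback entropy. Finally, the register scheme spends order $\ell\log(\ell/\mu)$ channel uses on $\ell$ bits. This is harmless for ID, but it does not give a positive secure transmission rate. We do not know whether a deterministic encoder can achieve such a rate on the first channel of Remark~\ref{rem:ex1}.

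\begin{thebibliography}{99}

\bibitem{AC06}
R.~Ahlswede and N.~Cai, ``Transmission, identification and common randomness capacities for wire-tape channels with secure feedback from the decoder,'' in \emph{General Theory of Information Transfer and Combinatorics}, Lecture Notes in Computer Science, vol.~4123. Springer, 2006, pp.~258--275.

\bibitem{AD89}
R.~Ahlswede and G.~Dueck, ``Identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~15--29, 1989.

\bibitem{AD89f}
R.~Ahlswede and G.~Dueck, ``Identification in the presence of feedback---a discovery of new capacity formulas,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~1, pp.~30--36, 1989.

\bibitem{AZ95}
R.~Ahlswede and Z.~Zhang, ``New directions in the theory of identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~4, pp.~1040--1050, 1995.

\bibitem{CMM15}
F.~P. Calmon, A.~Makhdoumi, and M.~M\'edard, ``Fundamental limits of perfect privacy,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2015.

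\bibitem{Report26}
C.~Deppe, E.~Jorswieck, P.-H. Lin, V.~Gholamian, and M.~A. Mross, ``Foundations of future communication systems: Innovations in communication---a report,'' arXiv:2604.05694, 2026.

\bibitem{Gallager}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{GZDBS26}
V.~Gholamian, Y.~Zhao, C.~Deppe, H.~Boche, and R.~F. Schaefer, ``Secure deterministic identification with feedback and sensing over state-dependent wiretap channels,'' arXiv:2610.41646, 2026.

\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301, pp.~13--30, 1963.

\bibitem{LZDB}
W.~Labidi, Y.~Zhao, C.~Deppe, and H.~Boche, ``Joint identification and sensing for discrete memoryless channels,'' arXiv:2305.06627, 2023.

\bibitem{Lindvall}
T.~Lindvall, \emph{Lectures on the Coupling Method}. Wiley, 1992.

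\bibitem{MDJ26}
M.~A. Mross, C.~Deppe, and E.~A. Jorswieck, ``The second-order coding rate of identification with noiseless feedback,'' arXiv:2611.41107, 2026.

\bibitem{vN51}
J.~von Neumann, ``Various techniques used in connection with random digits,'' \emph{Nat. Bur. Standards Appl. Math. Ser.}, vol.~12, pp.~36--38, 1951.

\end{thebibliography}

\end{document}
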